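# When is Huberization needed? Leverage thresholds for large-scale inference of multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huber regression is often preferred to least squares for testing many linear hypotheses under heavy-tailed noise. We determine when this preference is justified by false discovery rate (FDR) control. We consider $p$ independent responses, hypotheses of fixed rank, errors with $2+\delta$ moments, and leverages at most $n^{-1+o(1)}$, with $\log p=O(n^{\gamma_0})$ for some $\gamma_0<\min\{\delta/(2+\delta),1/3\}$. The robustification parameter is deterministic and ranges from order $\{n/\log(np)\}^{1/(2+\delta)}$ to infinity. Up to a boundary zone, FDR control is decided by two explicit indices. One measures truncation bias. The other is an exponential sum in which the Huber loss is applied to the design. (For a finite parameter, our converse for this index requires $\log p$ to exceed a subpolynomial quantity.) For least squares with sub-Gaussian covariates, the admissible $p$ drops from exponential to polynomial in $n$ as the largest leverage crosses $(2+\delta)n^{-1}\log n$. We find the exact exponents on both sides. We also show that Huberization can destroy FDR control where least squares retains it, and we give one parameter choice that is valid throughout.

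*Key words and phrases:* Cramér-type moderate deviation; False discovery rate; General linear hypotheses; Huber loss; Leverage; Self-normalization.

## 1. Introduction

In genomics, linguistics and finance, thousands of responses are regressed on one design, and a linear hypothesis is tested for each. The classical analysis passes $F$-test $p$-values to the method of Benjamini and Hochberg (1995) (BH). Song, Zhou and Zhou (2023), hereafter SZZ, argue that heavy-tailed noise makes this unreliable. They replace least squares by adaptive Huber regression with a new covariance estimator. Under $2+\delta$ error moments and sub-Gaussian covariates, they prove that the false discovery proportion (FDP) is consistently estimated at each fixed threshold.

That guarantee does not separate the two methods, since the $F$-test is also asymptotically correct at a fixed threshold. Nor do heavy tails alone separate them. Without covariates the $F$-test is Student's test, whose $p$-values stay accurate down to exponentially small levels under the same moment condition (Jing, Shao and Wang, 2003). We therefore ask: *for which designs does least squares lose FDR control, and how much Huberization restores it?*

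We answer this for the statistic of SZZ with a deterministic parameter $\tau$, from their choice up to $\tau=\infty$. Throughout, the rank of the hypothesis is fixed, the leverages are at most $n^{-1+o(1)}$, and $\log p$ is polynomially smaller than $n^{\min\{\delta/(2+\delta),1/3\}}$. Statements about the FDR assume independent responses. The contributions are as follows.

First, we prove a Cramér-type theorem whose error term is an explicit *leverage index*, together with a converse. If the index grows like a power of $n$, the FDR under the global null tends to one for every error law with a power-law density tail of index $2+\delta$. For finite $\tau$, the converse needs a mild lower bound on $\log p$.

Second, we obtain the phase diagram of least squares. Suppose the covariates are sub-Gaussian and the standardized tested covariate has tail $\exp\{-(1+o(1))t^2/\kappa\}$. The largest admissible $p$ is then as follows.

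| Covariate tail | Least squares controls the FDR up to |
|---|---|
| $\kappa\le2$, including Gaussian covariates | the whole range considered |
| $2<\kappa<2+\delta$ | $\log p=n^{1-\kappa/(2+\delta)+o(1)}$, if this is in the range |
| $\kappa>2+\delta$ | $p=n^{\kappa\delta/(2\kappa-4)+o(1)}$ |

Thus the sub-Gaussian constant, which usually affects only the constants in a bound, decides whether robustification is needed.

Third, we identify the admissible $\tau$. When the hypothesis has a nonvanishing intercept component, the choice of SZZ controls the FDR over the moment class if and only if $\log p=o(n^{\delta/(4+3\delta)})$. A larger choice, adjusted for leverage, works for every design and hypothesis in our setting.

Section 2 introduces the procedure and the two indices, and reviews related work. Section 3 states the main theorems, and Section 4 derives the phase transitions. Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

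## 2. Model and Methodology

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb I(\cdot)$ for the indicator. Let $\mathbf N\sim N(0,\mathbf I_q)$. For $\|\mathbf w\|=m$, set $G_m(y)=\mathbb P(\|\mathbf N+\mathbf w\|\ge y)$ and $G=G_0$, so that $G(y)=\mathbb P(\chi^2_q\ge y^2)$. Let $\sigma$ be the uniform distribution on $\mathbb S^{q-1}$, and let $\phi(t)=\int e^{tv_1}\sigma(d\mathbf v)$. For $q=1$, $\phi=\cosh$. Throughout, $r=2+\delta$ with $\delta>0$, and $L=\log(np)$.

Consider the model
$$Y_{ij}=\mathbf Z_i^{\rm T}\boldsymbol\theta_j+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,$$
where $\mathbf Z_i=(1,\mathbf X_i^{\rm T})^{\rm T}\in\mathbb R^{d+1}$ and the rows of $\boldsymbol\Xi=(\epsilon_{ij})$ are i.i.d. The design is fixed, and $\widehat{\boldsymbol\Sigma}_Z=n^{-1}\sum_i\mathbf Z_i\mathbf Z_i^{\rm T}$ is invertible. Random designs independent of $\boldsymbol\Xi$ are handled by conditioning. We test $H_{0j}:\mathbf C\boldsymbol\theta_j=\mathbf c_{0j}$, where $\mathbf C\in\mathbb R^{q\times(d+1)}$ has rank $q$. The set of true nulls is $\mathscr H_0$, and $p_0=|\mathscr H_0|$.

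### 2.1 Test procedure

For $\tau\in(0,\infty]$, let $\ell_\tau(t)=t^2/2$ if $|t|\le\tau$, and $\ell_\tau(t)=\tau|t|-\tau^2/2$ otherwise. Put $\psi_\tau=\ell_\tau'$. Let $\widehat{\boldsymbol\theta}_j$ minimize $\sum_i\ell_\tau(Y_{ij}-\mathbf Z_i^{\rm T}\boldsymbol\theta)$, with residuals $e_{ij}$. The statistic of SZZ is
$$V_j=n(\mathbf C\widehat{\boldsymbol\theta}_j-\mathbf c_{0j})^{\rm T}(\mathbf C\widehat{\boldsymbol\Sigma}_j\mathbf C^{\rm T})^{-1}(\mathbf C\widehat{\boldsymbol\theta}_j-\mathbf c_{0j}),\qquad
\widehat{\boldsymbol\Sigma}_j=\frac{\sum_i\psi_\tau^2(e_{ij})}{(n-d-1)K_j}\mathbf W_j^{-1}\widehat{\boldsymbol\Sigma}_Z\mathbf W_j^{-1}. \tag{2.1}$$
Here $\mathbf W_j=n^{-1}\sum_iw_{ij}\mathbf Z_i\mathbf Z_i^{\rm T}$ and $K_j=1+(d+1)(1-\bar w_j)/(n\bar w_j)$, with $\bar w_j=n^{-1}\sum_iw_{ij}$. The weights $w_{ij}$ lie in $[0,1]$ and equal one when $|e_{ij}|\le\tau$. SZZ use a linear taper, but its shape plays no role below. We set $V_j=0$ if (2.1) is undefined.

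For $\tau=\infty$, $V_j/q$ is the classical $F$-statistic. The procedure applies BH at a fixed level $\alpha\in(0,1)$ to $P_j=G(V_j^{1/2})$. Its most extreme critical value $x_p$ solves $G(x_p)=\alpha/p$, so $x_p^2\sim2\log p$.

### 2.2 A leverage index and a bias index

Define
$$\mathbf a_i=(\mathbf C\widehat{\boldsymbol\Sigma}_Z^{-1}\mathbf C^{\rm T})^{-1/2}\mathbf C\widehat{\boldsymbol\Sigma}_Z^{-1}\mathbf Z_i,\qquad \bar{\mathbf a}=\frac1n\sum_i\mathbf a_i,\qquad B=\max_i\|\widehat{\boldsymbol\Sigma}_Z^{-1/2}\mathbf Z_i\|.$$
Then $n^{-1}\sum_i\mathbf a_i\mathbf a_i^{\rm T}=\mathbf I_q$, $\|\bar{\mathbf a}\|\le1$, $\|\mathbf a_i\|\le B$, and $B^2\ge d+1$. The number $h_i=\|\mathbf a_i\|^2/n$ is the leverage of observation $i$ for the hypothesis, that is, its leverage in the full model minus that in the null model. Also, $\bar{\mathbf a}=0$ exactly when the first column of $\mathbf C$ vanishes.

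Set
$$\Delta(x)=\Big(\frac{x}{\sqrt n}\Big)^{r}\sum_{i=1}^ne^{g_i(x)},\qquad g_i(x)=\min\Big\{\ell_{x\tau/\sqrt n}(\|\mathbf a_i\|),\ \frac{x^2}2\Big\}. \tag{2.2}$$
This function increases with $x$. The *leverage index* and the *bias index* are
$$\Delta_n=\Delta(x_p),\qquad \beta_n=\|\bar{\mathbf a}\|\,x_p\sqrt n\,\tau^{1-r}.$$
For least squares, $\beta_n=0$ and $g_i(x)=\min(nh_i,x^2)/2$.

The Huber loss appears in (2.2) for the following reason. An error of size $v\sqrt n/x$ at observation $i$ raises both the numerator and the denominator of (2.1). It multiplies the tail probability at $x$ by about $\exp(\|\mathbf a_i\|v-v^2/2)$. Clipping restricts $v$ to at most $u=x\tau/\sqrt n$, and
$$\max_{0\le v\le u}(av-v^2/2)=\ell_u(a),\qquad a\ge0. \tag{2.3}$$
Hence Huberizing the residuals Huberizes the leverages.

### 2.3 Related works

Box and Watson (1962) observed that the design governs the sensitivity of the $F$-test to nonnormality; see also Ali and Sharma (1996). Huber (1973) showed that vanishing maximal leverage characterizes the asymptotic normality of least squares. Recently, Xia et al. (2026) bounded global and local Kolmogorov distances for the $F$-statistic. These works concern absolute errors in the null distribution. BH requires small relative errors at level $\alpha/p$, and the critical leverage then turns out to be of order $n^{-1}\log n$.

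For one-sample statistics, relative errors were studied by Jing, Shao and Wang (2003), and their role in multiple testing by Fan, Hall and Yao (2007). Liu and Shao (2014) found that skewness inflates the FDR by a hyperbolic cosine factor once $\log p$ reaches order $n^{1/3}$. The transitions found here occur earlier and have different causes.

The closest probabilistic result is Theorem 2.1 of Gao, Shao and Shi (2022) on general self-normalized sums. Under third moments, it covers the leading term of (2.1) when $q=1$. Its remainder weights a large error at observation $i$ by roughly $\exp(\|\mathbf a_i\|^2)$, the square of the least squares weight in (2.2). This difference matters. For a Gaussian covariate and $t_\nu$ errors with $3<\nu<4$, that remainder diverges, whereas ours vanishes. They also analyze the bias of the winsorized mean.

For Huber regression, Zhou et al. (2018) proved a Cramér-type theorem for the intercept standardized by the true variance, with three moments and sub-Gaussian covariates. Fan et al. (2019) used $\tau\asymp(n/L)^{1/2}$ to test means, and Chen and Zhou (2020) studied bootstrap calibration. The good behavior of that order of $\tau$ under sub-Gaussian covariates is therefore expected. To our knowledge, the index (2.2), its converse, and the resulting exponents are new.

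Our proofs borrow two devices from Jing, Shao and Wang (2003): a linear-quadratic change of measure, and the deletion of large summands. Averaging a change of measure over directions is classical; see von Bahr (1967).

## 3. Statistical Guarantees

**Condition 1.** (i) The rank $q$ is fixed, $p\to\infty$, and $\log p=O(n^{\gamma_0})$ for some $0<\gamma_0<\min\{\delta/(2+\delta),1/3\}$; (ii) $B=n^{o(1)}$.

**Condition 2.** (i) The law of each $\epsilon_{1j}$, which may depend on $n$, lies in the class $\mathcal F$ of laws with mean zero, variance one and $\mathbb E|\epsilon|^r\le M$, where $M>1$ is fixed; (ii) $\tau$ is deterministic and $c_0(n/L)^{1/r}\le\tau\le\infty$ for a fixed $c_0>0$.

Condition 1(i) is the range of the classical one-sample theory, up to an arbitrarily small power of $n$. For fixed $d$, Condition 1(ii) holds almost surely for nondegenerate i.i.d. covariates with all moments finite. Unit variance means that $\tau$ is measured in error standard deviations.

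### 3.1 The null distribution in the far tail

Let $m_j=\sqrt n\,\|\bar{\mathbf a}\|\,|\mathbb E\psi_\tau(\epsilon_{1j})|/\{\mathbb E\psi_\tau^2(\epsilon_{1j})\}^{1/2}$. Under Condition 2, $x_pm_j=O(\beta_n)$.

**Theorem 1.** *Assume Conditions 1 and 2, and fix $K\ge2$. There are constants $c,C>0$, not depending on $\tau$ or on the laws in $\mathcal F$, such that the following holds for all large $n$. If $j\in\mathscr H_0$, $1\le x\le K\sqrt L$, $xm_j\le K$, and $B^{r+1}\Delta(x)\le K$, then*
$$\sup_{0\le y\le x}\left|\frac{\mathbb P(V_j\ge y^2)}{G_{m_j}(y)}-1\right|\le C\{n^{-c}+B^{r+1}\Delta(x)\}.$$

### 3.2 FDR control and its failure

We call the procedure *valid* if ${\rm FDR}=\alpha p_0/p+o(1)$ for every sequence of models with error laws in $\mathcal F$ and independent columns of $\boldsymbol\Xi$. We say that it *breaks down* if ${\rm FDR}\to1$ for some such sequence.

When the leverage index is small, the bias index gives an exact criterion.

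**Theorem 2.** *Assume Conditions 1 and 2, and $B^{r+1}\Delta_n\to0$.*

*(a) If $\beta_n\to0$, the procedure is valid. Moreover, under any dependence among the columns,*
$$\max_{j\in\mathscr H_0}\ \sup_{\alpha/p\le t\le1}|\mathbb P(P_j\le t)/t-1|\to0.$$

*(b) Suppose all nulls are true and the entries of $\boldsymbol\Xi$ are i.i.d. If $m_1\to0$ and $x_pm_1\to\mu\in[0,\infty]$, then ${\rm FDR}\to\min\{1,\alpha\phi(\mu)\}$.*

*(c) If $\beta_n\not\to0$, the procedure is not valid. If $\beta_n\to\infty$, it breaks down.*

The condition on $\Delta_n$ is necessary up to a factor $n^{o(1)}$, even for a single error law.

**Condition 3.** The entries of $\boldsymbol\Xi$ are i.i.d. from a fixed law with mean zero and variance one. For large $t$, $|\epsilon_{11}|$ has a density of the form $t^{-r-1+o(1)}$.

Standardized Student and Pareto laws of index $r$ satisfy Condition 3. So do some members of $\mathcal F$. For example, mix random signs with a small symmetric component of density proportional to $|t|^{-r-1}(\log|t|)^{-2}$ on $|t|\ge2$, and standardize.

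**Theorem 3.** *Assume Conditions 1 and 3, with $\tau$ deterministic and either $\tau=\infty$ or $x_p\ge B^2$. If $\Delta_n\ge n^\eta$ for a fixed $\eta>0$, then for $j\in\mathscr H_0$,*
$$\mathbb P(P_j\le\alpha/p)\ge n^{-o(1)}\Delta_n\,\alpha/p.$$
*If also $p-p_0\le\min(p/2,n^{\eta/2})$, then ${\rm FDP}\to1$ in probability. In particular, the procedure breaks down.*

## 4. Phase Transitions

By an *i.i.d. design* we mean that $d$ and $\mathbf C$ are fixed, the $\mathbf X_i$ are i.i.d., and $\boldsymbol\Sigma_Z=\mathbb E\mathbf Z_1\mathbf Z_1^{\rm T}$ is positive definite. Let $\mathbf a_i^\circ$ be $\mathbf a_i$ with $\boldsymbol\Sigma_Z$ in place of $\widehat{\boldsymbol\Sigma}_Z$. Statements about such designs hold for almost every realization.

### 4.1 Least squares

**Corollary 1.** *Assume Condition 1, and let $\tau=\infty$.*

*(a) Fix $\eta>0$. If $n\max_ih_i\ge(r+\eta)\log n$ and $p\ge n^{r/2+\eta}$, the procedure breaks down.*

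*(b) Consider an i.i.d. sub-Gaussian design with $-t^{-2}\log\mathbb P(\|\mathbf a_1^\circ\|>t)\to1/\kappa$, where $\kappa\in[0,\infty)$.*

1. *If $\kappa\le2$, the procedure is valid.*
2. *If $2<\kappa<r$ and $\log p=n^{\gamma+o(1)}$, it is valid for $\gamma<1-\kappa/r$ and breaks down for $\gamma>1-\kappa/r$.*
3. *If $\kappa>r$ and $\log p/\log n\to b\in[0,\infty]$, it is valid for $b<\kappa\delta/(2\kappa-4)$ and breaks down for $b>\kappa\delta/(2\kappa-4)$.*

In (b), $n\max_ih_i=\{\kappa+o(1)\}\log n$, so the constant $r$ in (a) cannot be lowered.

Gaussian covariates, as in the simulations of SZZ, have $\kappa\le2$. For them, least squares is asymptotically valid throughout Condition 1. In contrast, consider the slope of one covariate with the contaminated normal law $0.9N(0,1)+0.1N(0,9)$. This law is sub-Gaussian with $\kappa=10$. With four error moments, least squares breaks down beyond $p=n^{5/4+o(1)}$.

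### 4.2 The robustification parameter

**Corollary 2.** *Assume Condition 1, and fix $\tau_0>0$.*

*(a) Let $\tau=\tau_0(n/L)^{1/r}$. If the first column of $\mathbf C$ is zero, the procedure is valid. If $\liminf\|\bar{\mathbf a}\|>0$, it is valid if and only if $\log p=o(n^{\delta/(4+3\delta)})$, and it breaks down if $\log p/n^{\delta/(4+3\delta)}\to\infty$.*

*(b) Let $\tau=\tau_0B^{-1}(n/L)^{1/2}$. Then the procedure is valid. If $B=o(\log n)$, the factor $B^{-1}$ may be omitted.*

For fixed $d$, the choice in (a) is that of SZZ. For slope hypotheses it repairs every failure in Corollary 1. When the intercept is involved, it can be worse than no robustification. For instance, take $\delta=2$, Gaussian covariates, and $\log p=n^{1/4}$. The Huber procedure then breaks down, while least squares is valid.

This example lies inside the range $\log p=o(n^{\delta/(2+2\delta)})$ of SZZ. It does not contradict their theorems, which concern fixed thresholds, but it shows that those theorems do not extend to FDR control. The choice in (b) avoids both failures and does not involve $\delta$.

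The leverage adjustment in (b) cannot be dropped in general. For covariates with exponential tails, the usual order $(n/L)^{1/2}$ has a critical constant.

**Corollary 3.** *Assume Condition 1, with $\log p=n^{\gamma+o(1)}$ and $\gamma>0$. Consider an i.i.d. sub-exponential design with $-t^{-1}\log\mathbb P(\|\mathbf a_1^\circ\|>t)\to1/\kappa_1\in(0,\infty)$. Let $\tau=\tau_0(n/L)^{1/2}$ and*
$$\tau_0^*=\frac{r(1-\gamma)}{2\sqrt2\,\kappa_1}.$$
*The procedure is valid if $\tau_0<\tau_0^*$, and breaks down if $\tau_0>\tau_0^*$.*

The thresholds in Corollaries 1 and 3 are not only worst-case statements. A law satisfying Condition 3 has every moment of order below $r$, and the thresholds are continuous in $r$. They are therefore exact for each such law.

## 5. Discussions

The two indices bound $\tau$ from opposite sides. Truncation bias gives a lower limit, which is present only when the hypothesis involves the intercept. Leverage gives an upper limit, and Huberization is needed for FDR control when that limit is finite.

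Several cases remain open. Our criterion does not decide the boundary zone $\Delta_n=n^{o(1)}$, and Theorem 3 does not cover finite $\tau$ with $x_p<B^2$. We have not treated data-driven $\tau$, or compared power. Under arbitrary dependence, Theorem 2(a) gives asymptotic familywise error control for the Bonferroni method, but our results for BH use independent responses. Finally, all thresholds are asymptotic, and we have not assessed their accuracy at moderate sample sizes.

## Supplementary Materials

Constants $c,C>0$ may change between occurrences, and $n$ is large. When a single true null is considered, we drop the index $j$.

### S1. Preliminaries

We use the standard estimates
$$G(y)\asymp(1+y)^{q-2}e^{-y^2/2},\qquad -G'(y)\le C(1+y)G(y),\qquad \phi(t)\asymp(1+t)^{-(q-1)/2}e^t \tag{S.1}$$
for $y,t\ge0$. They imply
$$G\big(\sqrt{(y^2-t)_+}\big)\le C(1+t)^{1/2}e^{t/2}G(y). \tag{S.2}$$

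The density of $\|\mathbf N+\mathbf w\|$ is $e^{-m^2/2}\phi(my)\{-G'(y)\}$. Hence, if $x\ge1$, $xm\le K$, $y,y'\in[0,3x]$ and $x|y-y'|\le3$, then
$$G_m(y)\asymp G(y)\asymp G(y'),\qquad |G_m(y')-G_m(y)|\le Cx|y'-y|G(y). \tag{S.3}$$
Also $\phi(my)\le\phi(my+mt)\le e^{mt}\phi(my)$ and $G(y+t)/G(y)\le C(1+t)^qe^{-t^2/2}$. Integrating the density gives
$$G_m(y)=\{1+O(m)\}\phi(my)G(y). \tag{S.4}$$

We use the following theorem of Bentkus (2005). If $\boldsymbol\xi_i\in\mathbb R^q$ are independent and centered, and $\sum_i{\rm cov}(\boldsymbol\xi_i)=\mathbf I_q$, then
$$\sup_{A\text{ convex}}\Big|\mathbb P\Big(\sum_i\boldsymbol\xi_i\in A\Big)-\mathbb P(\mathbf N\in A)\Big|\le Cq^{1/4}\sum_i\mathbb E\|\boldsymbol\xi_i\|^3. \tag{S.5}$$

Put $r_0=\min(r,3)$. Condition 1 gives
$$n(L/n)^{r/2}\le n(L/n)^{r_0/2}=O(n^{-c}),\qquad L^2/n=O(n^{-c}), \tag{S.6}$$
and these bounds absorb any fixed power of $B$.

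Write $\psi_i=\psi_\tau(\epsilon_i)$, $s^2=\mathbb E\psi_1^2$ and $\zeta_i=\psi_i/s$. Under Condition 2,
$$1-M\tau^{2-r}\le s^2\le1,\qquad |\mathbb E\psi_1|\le M\tau^{1-r}\le C\sqrt{L/n},\qquad \mathbb E|\zeta_1|^r\le2M. \tag{S.7}$$
With the convention $0/0=0$, define
$$\mathbf S=n^{-1/2}\sum_i\mathbf a_i\zeta_i,\qquad Q=n^{-1}\sum_i\zeta_i^2,\qquad T=\|\mathbf S\|/\sqrt Q.$$
Note that $\|\mathbb E\mathbf S\|=m$.

### S2. Reduction to a self-normalized sum

**Lemma 1.** *Assume Conditions 1 and 2. For each $A>0$, there is an event $\mathcal E$ of probability at least $1-e^{-AL}$ on which*
$$s^2Q\ge1-B^{-2}/2,\qquad |V^{1/2}-T|\le\varrho:=CB^6L^{3/2}/n.$$

*Proof.* Let $\mathbf z_i=\widehat{\boldsymbol\Sigma}_Z^{-1/2}\mathbf Z_i$. Then $\mathbf a_i=\boldsymbol\Gamma\mathbf z_i$ for a matrix $\boldsymbol\Gamma$ with $\boldsymbol\Gamma\boldsymbol\Gamma^{\rm T}=\mathbf I_q$. Put $\mathbf U=n^{-1/2}\sum_i\mathbf z_i\psi_i$ and $Q_\psi=s^2Q$, so that $T=\|\boldsymbol\Gamma\mathbf U\|/Q_\psi^{1/2}$.

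*Step 1: the event.* Let $t=n^{1/(4r)}\le\tau$. We have $\psi_i^2\ge\min(\epsilon_i^2,t^2)$, and the latter has mean at least $1-Mt^{2-r}\ge1-B^{-2}/4$. By Hoeffding's inequality,
$$\mathbb P(Q_\psi<1-B^{-2}/2)\le\exp\{-n^{1-1/r}/(8B^4)\}\le e^{-\sqrt n}.$$

The sets $\mathcal O=\{i:|\epsilon_i|>\tau/2\}$ and $\mathcal O'=\{i:|\epsilon_i|>\sqrt{n/L}\}$ have binomial sizes with means $O(L)$. Both sizes are therefore at most $CL$, except with probability $e^{-2AL}$.

By the Cauchy–Schwarz inequality, the indices in $\mathcal O'$ contribute at most $B(|\mathcal O'|Q_\psi)^{1/2}$ to $\|\mathbf U\|$. The remaining part of $\mathbf U$ has mean of norm $O(\sqrt L)$, by (S.7) and Markov's inequality. Each of its $d+1\le B^2$ coordinates has variance at most one and summands bounded by $B/\sqrt L$. Bernstein's inequality bounds its norm by $CB^2\sqrt L$, except with probability $e^{-2AL}$.

We may therefore take $\mathcal E$ to be the event
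$$Q_\psi\ge1-B^{-2}/2,\qquad|\mathcal O|\le CL,\qquad\|\mathbf U\|\le CB^2(LQ_\psi)^{1/2}.$$
The rest of the proof is deterministic on $\mathcal E$.

*Step 2: the estimator.* The vector $\boldsymbol\vartheta=\widehat{\boldsymbol\Sigma}_Z^{1/2}(\widehat{\boldsymbol\theta}-\boldsymbol\theta)$ minimizes $f(\mathbf t)=n^{-1}\sum_i\ell_\tau(\epsilon_i-\mathbf z_i^{\rm T}\mathbf t)$. On the ball $\|\mathbf t\|\le\tau/(2B)$, the terms with $i\notin\mathcal O$ are quadratic. Since $|\mathcal O|B^2/n\le1/2$, on this ball
$$f(\mathbf t)\ge f(0)-\|\mathbf U\|\|\mathbf t\|/\sqrt n+\|\mathbf t\|^2/4.$$
Because $Q_\psi\le\tau^2$, we have $4\|\mathbf U\|/\sqrt n<\tau/(2B)$. Convexity then gives $\|\boldsymbol\vartheta\|\le4\|\mathbf U\|/\sqrt n$. In particular, $|e_i|\le\tau$ for $i\notin\mathcal O$.

Write $\widehat\psi_i=\psi_\tau(e_i)=\psi_i-D_i$. Then $D_i=k_i\mathbf z_i^{\rm T}\boldsymbol\vartheta$, where $k_i\in[0,1]$ and $k_i=1$ for $i\notin\mathcal O$. The equation $\sum_i\mathbf z_i\widehat\psi_i=0$ gives $\mathbf U=(n^{-1}\sum_ik_i\mathbf z_i\mathbf z_i^{\rm T})\sqrt n\,\boldsymbol\vartheta$. Hence
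$$\|\sqrt n\,\boldsymbol\vartheta-\mathbf U\|\le CB^2L\|\mathbf U\|/n. \tag{S.8}$$

*Step 3: the covariance estimator.* We have $\sum_iD_i^2\le n\|\boldsymbol\vartheta\|^2\le CB^4LQ_\psi$, so $\sum_i\widehat\psi_i^2\le4nQ_\psi$. Using $\sum_i\mathbf z_i\widehat\psi_i=0$ again,
$$\Big|\sum_i\widehat\psi_iD_i\Big|=\Big|\sum_{i\in\mathcal O}(1-k_i)\widehat\psi_i\mathbf z_i^{\rm T}\boldsymbol\vartheta\Big|\le(4nQ_\psi|\mathcal O|)^{1/2}B\|\boldsymbol\vartheta\|\le CB^3LQ_\psi.$$
Thus $\sum_i\widehat\psi_i^2=nQ_\psi\{1+O(B^4L/n)\}$.

The matrix $\widetilde{\mathbf W}=n^{-1}\sum_iw_i\mathbf z_i\mathbf z_i^{\rm T}$ equals $\mathbf I+O(B^2L/n)$, and $(n-d-1)K_j/n=1+O(B^2L/n)$. In these coordinates, (2.1) reads
$$V=\frac{(n-d-1)K_j}{\sum_i\widehat\psi_i^2}\;n(\boldsymbol\Gamma\boldsymbol\vartheta)^{\rm T}(\boldsymbol\Gamma\widetilde{\mathbf W}^{-2}\boldsymbol\Gamma^{\rm T})^{-1}\boldsymbol\Gamma\boldsymbol\vartheta
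=\{1+O(B^4L/n)\}\frac{n\|\boldsymbol\Gamma\boldsymbol\vartheta\|^2}{Q_\psi}.$$
Combining this with (S.8) and $\|\mathbf U\|/Q_\psi^{1/2}\le CB^2\sqrt L$ proves the lemma. ∎

We always choose $A$ so that $\mathbb P(\mathcal E^c)\le n^{-1}G(K\sqrt L)$. By (S.6), $\varrho\sqrt L=O(n^{-c})$.

### S3. Moderate deviations without large errors

**Lemma 2.** *Let $x\ge1$ and $x\|\mathbf w\|\le K$. Let $(\boldsymbol\xi_i,R_i)\in\mathbb R^q\times\mathbb R$ be independent pairs with $x\|\boldsymbol\xi_i\|\le1$ and $|R_i|\le5$. Put $\boldsymbol\xi=\sum_i\boldsymbol\xi_i$, $R=\sum_iR_i$, and*
$$\varepsilon_i=x^2\|\mathbb E\boldsymbol\xi_i\|^2+\mathbb E\big(x^3\|\boldsymbol\xi_i\|^3+R_i^2+x\|\boldsymbol\xi_i\||R_i|\big),$$
$$\varepsilon=x\|\mathbb E\boldsymbol\xi-\mathbf w\|+x^2\Big\|\sum_i\mathbb E\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}-\mathbf I_q\Big\|+|\mathbb ER|+\sum_i\varepsilon_i.$$
*There are $c,C>0$, depending only on $q$ and $K$, such that if $\varepsilon\le c$, then for all $y\in[0,3x]$ and all convex cones $\mathcal C\subseteq\mathbb R^q$,*
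$$\big|\mathbb E\{e^R\,\mathbb I(\|\boldsymbol\xi\|\ge y,\ \boldsymbol\xi\in\mathcal C)\}-\mathbb P(\|\mathbf N+\mathbf w\|\ge y,\ \mathbf N+\mathbf w\in\mathcal C)\big|\le C\varepsilon G(y).$$

*Proof.* For $\|\boldsymbol\lambda\|=y$, the variables $H_i=\boldsymbol\lambda^{\rm T}\boldsymbol\xi_i+R_i$ are bounded by 8. Taylor expansion gives
$$\begin{aligned}
\mathbb Ee^{H_i}&=1+\mathbb EH_i+\tfrac12\mathbb E(\boldsymbol\lambda^{\rm T}\boldsymbol\xi_i)^2+O(\varepsilon_i),\\
x\,\mathbb E\boldsymbol\xi_ie^{H_i}&=x\,\mathbb E\boldsymbol\xi_i+x\,\mathbb E\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}\boldsymbol\lambda+O(\varepsilon_i),\\
x^2\,\mathbb E\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}e^{H_i}&=x^2\,\mathbb E\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}+O(\varepsilon_i).
\end{aligned}$$
Since $(x^2\mathbb E\|\boldsymbol\xi_i\|^2)^2\le x^3\mathbb E\|\boldsymbol\xi_i\|^3$, the first line is $1+O(\varepsilon_i^{1/2})$ and the other two are $O(\varepsilon_i^{1/2})$. Taking logarithms and summing,
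$$\mathcal M(\boldsymbol\lambda):=\mathbb Ee^{\boldsymbol\lambda^{\rm T}\boldsymbol\xi+R}=e^{\boldsymbol\lambda^{\rm T}\mathbf w+y^2/2}\{1+O(\varepsilon)\}. \tag{S.9}$$

Let $\mathbb P_{\boldsymbol\lambda}$ have density $e^{\boldsymbol\lambda^{\rm T}\boldsymbol\xi+R}/\mathcal M(\boldsymbol\lambda)$. Under this measure the summands remain independent. By the expansions above, $\boldsymbol\xi$ has mean $\mathbf w+\boldsymbol\lambda+O(\varepsilon/x)$ and covariance $\mathbf I_q+O(\varepsilon/x^2)$. The third absolute central moments sum to $O(\varepsilon/x^3)$. Applying (S.5), and comparing the two normal laws in total variation, gives
$$\sup_{A\text{ convex}}|\mathbb P_{\boldsymbol\lambda}(\boldsymbol\xi\in A)-\mathbb P(\mathbf N+\mathbf w+\boldsymbol\lambda\in A)|\le C\varepsilon/x. \tag{S.10}$$

Set $f(\mathbf t)=\mathbb I(\|\mathbf t\|\ge y,\mathbf t\in\mathcal C)/\phi(y\|\mathbf t\|)$. Since $\phi(y\|\mathbf t\|)=\int e^{y\mathbf v^{\rm T}\mathbf t}\sigma(d\mathbf v)$, the two quantities in the lemma equal
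$$\int\mathcal M(y\mathbf v)\,\mathbb E_{y\mathbf v}f(\boldsymbol\xi)\,\sigma(d\mathbf v)\qquad\text{and}\qquad\int e^{y\mathbf v^{\rm T}\mathbf w+y^2/2}\,\mathbb Ef(\mathbf N+\mathbf w+y\mathbf v)\,\sigma(d\mathbf v).$$
We have $0\le f\le1/\phi(y^2)$, and each set $\{f>t\}$ with $t>0$ is a difference of two nested convex sets. By (S.10), the two inner expectations differ by at most $C\varepsilon/\{x\phi(y^2)\}$. With (S.9), the total difference is at most
$$C\varepsilon G_{\|\mathbf w\|}(y)+\frac{C\varepsilon e^{y^2/2}}{x\phi(y^2)}.$$
By (S.1), $e^{y^2/2}/\phi(y^2)\le C(1+y)G(y)\le CxG(y)$. Now (S.3) completes the proof. ∎

For a given $x$, define
$$\Lambda=\frac{\sqrt n}{xB},\qquad I=\{i:|\zeta_i|>\Lambda\},\qquad \pi=\mathbb P(|\zeta_1|>\Lambda)\le2M\Big(\frac{xB}{\sqrt n}\Big)^r.$$
For $x\le K\sqrt L$, (S.6) gives $n\pi=O(n^{-c})$. For a set $J$ of indices, define $\mathbf S_J,Q_J,T_J$ by omitting the summands in $J$, keeping the normalization by $n$. Under $\mathbb P_J$, the variables $\zeta_i$ with $i\notin J$ are i.i.d. and conditioned on $|\zeta_i|\le\Lambda$.

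**Lemma 3.** *Assume Conditions 1 and 2, $1\le x\le K\sqrt L$, and $xm\le K$. Uniformly over $|J|\le x^2$, $y\in[0,2x]$ and convex cones $\mathcal C$,*
$$\mathbb P_J(T_J\ge y)=G_m(y)+O(n^{-c})G(y), \tag{S.11}$$
$$\mathbb P_J(\|\mathbf S_J\|\ge y,\ \mathbf S_J\in\mathcal C,\ Q_J\le1+x^{-2})\ge\{c\,\sigma(\mathcal C)-Cn^{-c}\}G(y). \tag{S.12}$$

*Proof.* Let $D=4x^2(Q_J-1)$. For $h\in\{-1,0,1\}$, apply Lemma 2 under $\mathbb P_J$ with $\mathbf w=\mathbb E\mathbf S$ and
$$\boldsymbol\xi_i=\mathbf a_i\zeta_i/\sqrt n,\qquad R_i=4hx^2\{\zeta_i^2/n-1/(n-|J|)\},\qquad i\notin J.$$
The boundedness assumptions hold, and $R=hD$. The conditional moments satisfy
$$|\mathbb E_J\zeta-\mathbb E\zeta|\le C\Lambda^{1-r_0},\qquad|\mathbb E_J\zeta^2-1|\le C\Lambda^{2-r_0},\qquad\mathbb E_J|\zeta|^l\le C\Lambda^{l-r_0}\quad(l=3,4).$$
Up to constants, the parts of $\varepsilon$ are therefore bounded as follows:

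- the mean term, by $x\sqrt n\Lambda^{1-r_0}+x|J|B/\sqrt n$;
- the second-moment term and $|\mathbb E_JR|$, by $x^2\Lambda^{2-r_0}+x^2|J|B^2/n$;
- the sum $\sum_i\varepsilon_i$, by $x^2(L/n+\Lambda^{-2})+Bx^3n^{-1/2}\Lambda^{3-r_0}+x^4n^{-1}\Lambda^{4-r_0}$.

Since $n(x/\sqrt n)^l\Lambda^{l-r_0}=B^{r_0-l}n(x/\sqrt n)^{r_0}$, we get
$$\varepsilon\le CB^2n(x/\sqrt n)^{r_0}+CL^2/n\le n^{-3c_1}$$
for some $c_1>0$.

Average the conclusions for $h=\pm1$ and subtract that for $h=0$. This gives $\mathbb E_J\{(\cosh D-1)\mathbb I(\|\mathbf S_J\|\ge z)\}\le Cn^{-3c_1}G(z)$ for $z\in[0,3x]$. Hence
$$\mathbb P_J(\|\mathbf S_J\|\ge z,\ |D|\ge t)\le\frac{Cn^{-3c_1}G(z)}{\cosh t-1}. \tag{S.13}$$

Take $t=n^{-c_1}$. If $T_J\ge y$, then $\|\mathbf S_J\|^2\ge y^2-|D|$. Split according to $l\le|D|<l+1$, and use (S.13) and (S.2):
$$\mathbb P_J(T_J\ge y,\ |D|\ge t)\le Cn^{-3c_1}G(y)\sum_{l\ge0}\frac{(l+2)^{1/2}e^{(l+1)/2}}{\cosh\{\max(l,t)\}-1}\le Cn^{-c_1}G(y).$$
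Let $y_\pm=y\{1\pm t/(4x^2)\}^{1/2}$. On $\{|D|<t\}$, the event $\{T_J\ge y\}$ contains $\{\|\mathbf S_J\|\ge y_+\}$ and is contained in $\{\|\mathbf S_J\|\ge y_-\}$. Lemma 2 with $h=0$, together with (S.3) and (S.13), now gives (S.11).

On the shell $y\le\|\mathbf t\|\le y+1$, the density of $\mathbf N+\mathbf w$ is at least $c$ times that of $\mathbf N$. Also $G(y)-G(y+1)\ge cG(y)$. The normal probability in Lemma 2 is thus at least $c\,\sigma(\mathcal C)G(y)$. Applying (S.13) with $t=4$ gives (S.12). ∎

### S4. Proof of Theorem 1

For the lower bound, Lemma 1, (S.11) and (S.3) give
$$\mathbb P(V\ge y^2)\ge(1-n\pi)\mathbb P_\emptyset(T_\emptyset\ge y+\varrho)-\mathbb P(\mathcal E^c)\ge G_m(y)-Cn^{-c}G(y).$$

For the upper bound, put $z=(y-\varrho)_+$, $u=x\tau/\sqrt n$ and $g_i=g_i(x)$. We claim that on $\mathcal E\cap\{T\ge z\}$, for every $J$,
$$z^2\le T_J^2+\sum_{i\in J}(2g_i+1). \tag{S.14}$$
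This is trivial if $z=0$, or if $g_i=x^2/2$ for some $i\in J$. Otherwise let $\boldsymbol\lambda=z\mathbf S/(\|\mathbf S\|\sqrt Q)$ and $v_i=\|\boldsymbol\lambda\||\zeta_i|/\sqrt n$. Then
$$\frac{z^2}2\le\boldsymbol\lambda^{\rm T}\mathbf S-\frac{\|\boldsymbol\lambda\|^2Q}2\le\Big(\boldsymbol\lambda^{\rm T}\mathbf S_J-\frac{\|\boldsymbol\lambda\|^2Q_J}2\Big)+\sum_{i\in J}\Big(\|\mathbf a_i\|v_i-\frac{v_i^2}2\Big).$$
The first bracket is at most $T_J^2/2$. On $\mathcal E$, we have $v_i\le u(s^2Q)^{-1/2}\le(1+B^{-2})u$. The map $u\mapsto\ell_u(a)$ is concave and vanishes at zero. By (2.3), the $i$th summand is therefore at most
$$(1+B^{-2})\ell_u(\|\mathbf a_i\|)\le g_i+1/2.$$
This proves (S.14).

Let $1\le|J|\le x^2$. Combining (S.14), (S.11), (S.2) and $g_i\le B^2/2$,
$$\mathbb P(\mathcal E,\ T\ge z,\ I=J)\le\pi^{|J|}\,\mathbb P_J\Big\{T_J^2\ge z^2-\sum_{i\in J}(2g_i+1)\Big\}\le CG(y)\prod_{i\in J}(CB\pi e^{g_i}).$$
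The sum over these $J$ is at most
$$CG(y)\Big\{\exp\Big(CB\pi\sum_ie^{g_i}\Big)-1\Big\}\le CB^{r+1}\Delta(x)G(y).$$

Next, $\mathbb P(|I|>x^2)\le(n\pi)^{x^2}\le n^{-c}e^{-x^2}\le Cn^{-c}G(y)$. Finally, (S.11) and (S.3) give $\mathbb P(T\ge z,I=\emptyset)\le G_m(y)+Cn^{-c}G(y)$. Add these bounds and $\mathbb P(\mathcal E^c)$, and divide by $G_m(y)\asymp G(y)$. ∎

### S5. Proof of Theorem 2

(a) The uniform statement follows from Theorem 1 with $x=x_p$, and (S.4). Let $F_j$ be the distribution function of $P_j$. Let $k_j\ge1$ be the number of BH rejections when $P_j$ is replaced by zero. Hypothesis $j$ is rejected exactly when $P_j\le\alpha k_j/p$, and there are then $k_j$ rejections. For independent columns,
$${\rm FDR}=\sum_{j\in\mathscr H_0}\mathbb E\frac{F_j(\alpha k_j/p)}{k_j}, \tag{S.15}$$
which equals $\alpha p_0/p+o(1)$.

(b) Here the FDR is the probability of at least one rejection. First let $\mu<\infty$, and put $\lambda=\alpha\phi(\mu)$. By Theorem 1 and (S.4),
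$$F_1\{G(y)\}=\{\phi(m_1y)+o(1)\}G(y)$$
uniformly in $y\le x_p$. Then (S.15) gives $\limsup{\rm FDR}\le\min(1,\lambda)$.

For fixed $k$, $G^{-1}(\alpha k/p)/x_p\to1$, so $pF_1(\alpha k/p)\to\lambda k$. For fixed $k_0$, the counts $\#\{j:P_j\le\alpha k/p\}$, $k\le k_0$, thus converge jointly to $\Pi(k)$, where $\Pi$ is a Poisson process of rate $\lambda$.

The identity of Simes (1986) says that $l\ge1$ independent uniform variables satisfy $\mathbb P(U_{(k)}\le kt/l\text{ for some }k)=t$ for $t\le1$. Conditioning on $\Pi(k_0)$, we obtain
$$\liminf{\rm FDR}\ge\mathbb P\{\Pi(k)\ge k\text{ for some }1\le k\le k_0\}=\mathbb E\min\{1,\Pi(k_0)/k_0\}.$$
The right side tends to $\min(1,\lambda)$ as $k_0\to\infty$.

Now let $\mu=\infty$. Choose $\mu_0$ with $\alpha\phi(\mu_0)=3$, and put $x=\mu_0/m_1$ and $t=G(x)$. Then $x\to\infty$, $x/x_p\to0$ and $pt\to\infty$. Theorem 1 and (S.4) give $F_1(t)=\{3+o(1)\}t/\alpha$. With probability tending to one, at least $2pt/\alpha$ of the $p$-values are at most $t$, and BH rejects them.

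(c) For $0<\nu\le\nu_0:=(M-1)/2^{r+1}$, consider a variable that equals $2\tau$ with probability $\nu\tau^{-r}$ and is a random sign otherwise. Let $\epsilon$ be its standardization. Since $\tau\to\infty$, the law of $\epsilon$ lies in $\mathcal F$ for large $n$.

Only the largest atom is clipped, so $\mathbb E\psi_\tau(\epsilon)=-\{1+o(1)\}\nu\tau^{1-r}$ and $x_pm_1\sim\nu\beta_n$. If $\beta_n\ge\beta>0$ along a subsequence, take $\nu=\nu_0\beta/\beta_n$. By (b), the FDR has a limit above $\alpha$ along it. If $\beta_n\to\infty$, take $\nu=\min(\nu_0,x_p^{1/2}/\beta_n)$ and apply (b) with $\mu=\infty$. ∎

### S6. Proof of Theorem 3

Put $x=x_p$, $u=x\tau/\sqrt n$, and $\mathcal J=\{i:g_i(x)\ge10\}$. By (S.6), the indices in $\mathcal J$ contribute at least $\Delta_n/2$ to $\Delta_n$. For $i\in\mathcal J$, we have $\min(\|\mathbf a_i\|^2,x^2)\ge20$ and $uB\ge10$. In particular, $B>4$ and $\tau\ge10\Lambda$.

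Choose $r'\in(2,r)$ so close to $r$ that Condition 1 holds with $r'$. Then Condition 2 holds with $r'$ and some $M$, and $xm\le Cx\sqrt n\Lambda^{1-r'}\to0$. Lemmas 1 and 3 therefore apply. For each $i\in\mathcal J$, we construct an event on which $I=\{i\}$ and $T\ge x+\varrho$.

*Step 1: the size of the large error.* Let
$$a=\min\{\|\mathbf a_i\|-1/B,\ \sqrt{x^2-1}\}\ge3,\qquad \rho(v)=x\sqrt{1+v^2}-av.$$
Set $v_*=a/\sqrt{x^2-a^2}$. On $[0,v_*]$, $\rho$ decreases from $x$ to $\sqrt{x^2-a^2}$, with $|\rho'|\le B$. Considering $a\le x/2$ and $a>x/2$ separately shows that $\sqrt{x^2-a^2}\ge x/(2B)$. With $v_0=\min(v_*,\tau/\sqrt n)$ and $\rho_0=\rho(v_0)$, it follows that
$$10/B\le xv_0\le2B^2,\qquad x/(2B)\le\rho_0\le x. \tag{S.16}$$

We claim that $x^2-\rho_0^2\ge2g_i-3$. If $v_0=v_*$, then $x^2-\rho_0^2=a^2\ge2g_i-2$. Otherwise $\tau<\infty$, so $x\ge B^2$ and $a=\|\mathbf a_i\|-1/B$. Taking $v=\min(u,a)/x\le v_0$ gives
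$$x^2-\rho_0^2\ge x^2-\rho(v)^2\ge2axv-x^2v^2-a^2v^2\ge2\ell_u(a)-1\ge2g_i-3.$$
This proves the claim. By (S.1), (S.3) and (S.16), the level $y=\rho_0+3/x\le2x$ satisfies
$$G(y)\ge cB^{-q}e^{g_i}G(x). \tag{S.17}$$

*Step 2: the event.* Write $v=|\zeta_i|/\sqrt n$ and $J=\{i\}$. Define the convex cone
$$\mathcal C=\{\mathbf t:{\rm sign}(\zeta_i)\,\mathbf a_i^{\rm T}\mathbf t\ge(1-B^{-2})\|\mathbf a_i\|\|\mathbf t\|\}.$$
For either sign, $\sigma(\mathcal C)\ge cB^{1-q}$. Let $E_i$ be the event on which

1. $(1-B^{-3})v_0\le v\le v_0$;
2. $|\zeta_l|\le\Lambda$ for all $l\ne i$;
3. $\|\mathbf S_J\|\ge y$, $\mathbf S_J\in\mathcal C$, and $Q_J\le1+x^{-2}$.

By (S.16), requirement 1 implies $xv>1/B$, that is, $|\zeta_i|>\Lambda$. So $I=\{i\}$ on $E_i$, and the events $E_i$ are disjoint. Requirement 1 also gives $\rho(v)\le\rho_0+2/x$. Hence, on $E_i$,
$$\|\mathbf S\|\ge\|\mathbf S_J\|+av\ge x\sqrt{1+v^2}+\frac1x,\qquad\sqrt Q\le\sqrt{1+v^2}+\frac1{2x^2}.$$
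Since $v\le2B^2$ and $B^2x\varrho\to0$, this yields $T\ge x+\varrho$.

*Step 3: its probability.* Requirement 1 holds whenever $|\epsilon_i|\in[(1-B^{-3})t_0,t_0]$, where $t_0=s\sqrt n\,v_0\le\tau$. By (S.16), $t_0=n^{o(1)}\sqrt n/x$. By Condition 3, this has probability at least $n^{-o(1)}(x/\sqrt n)^r$, uniformly in $i\in\mathcal J$.

Requirement 2 is independent of $\epsilon_i$ and has probability tending to one. Given $\epsilon_i$ and requirement 2, (S.12) and (S.17) show that requirement 3 has probability at least $n^{-o(1)}e^{g_i}G(x)$. Therefore
$$\mathbb P(V\ge x^2)\ge\sum_{i\in\mathcal J}\mathbb P(E_i)-\mathbb P(\mathcal E^c)\ge n^{-o(1)}\Delta_nG(x).$$

If $p_0\ge p/2$, the number of true nulls with $P_j\le\alpha/p$ is binomial with mean at least $n^{\eta-o(1)}$. BH rejects all of them, and there are at most $n^{\eta/2}$ true discoveries. Hence ${\rm FDP}\to1$ in probability. ∎

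### S7. Proofs of the corollaries

We first record a counting fact. Let $W_i\ge0$ be i.i.d. with $-t^{-1}\log\mathbb P(W_1>t)\to1/\nu$, where $\nu\in[0,\infty)$. Let $t_n\ge0$ satisfy $t_n/\log n\to b\in[0,\infty]$. Then, almost surely,
$$\sum_{i\le n}e^{\min(W_i,t_n)}=\begin{cases}n^{1+o(1)},&\nu\le1,\\ n^{1+(1-1/\nu)\min(b,\nu)+o(1)},&\nu>1.\end{cases} \tag{S.18}$$
Indeed, the Borel–Cantelli lemma gives $\max_{i\le n}W_i\le\{\nu+o(1)\}\log n$, which settles $\nu=0$. For $\nu>0$ and each rational $t\in(0,\nu)$, Chernoff's bound and the same lemma give $\#\{i\le n:W_i>t\log n\}=n^{1-t/\nu+o(1)}$. Grouping the terms along an arbitrarily fine finite grid of $t$ gives the exponent $\max_{0\le t\le\nu}\{1-t/\nu+\min(t,b)\}$. This is (S.18).

*Proof of Corollary 1.* In (a), a single summand gives $\Delta_n\ge n^{\eta/2-o(1)}$, and Theorem 3 applies.

In (b), almost surely $\widehat{\boldsymbol\Sigma}_Z\to\boldsymbol\Sigma_Z$ and $\max_i\|\mathbf Z_i\|^2=O(\log n)$. Hence $\|\mathbf a_i\|^2=\|\mathbf a_i^\circ\|^2+o(\log n)$ uniformly in $i$. Apply (S.18) with $W_i=\|\mathbf a_i^\circ\|^2/2$ and $\nu=\kappa/2$.

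- In case 1, $\Delta_n\le n^{1+o(1)}(L/n)^{r/2}=O(n^{-c})$.
- In case 2, $\Delta_n\le n^{\kappa/2-r(1-\gamma)/2+o(1)}$, with equality when $\gamma>0$.
- In case 3, $\Delta_n\ge n^{-\delta/2+(1-2/\kappa)\min(b,\kappa/2)+o(1)}$, with equality when $b<\infty$. Since $\kappa>r$, the exponent changes sign at $b=\kappa\delta/(2\kappa-4)<\kappa/2$.

Theorems 2(a) and 3 give the conclusions. ∎

*Proof of Corollary 2.* All the stated choices satisfy Condition 2(ii). For each of them, $g_i(x_p)\le Bx_p\tau/\sqrt n=o(\log n)$. Thus $B^{r+1}\Delta_n\to0$ by (S.6), and Theorem 2 applies.

In (a),
$$\beta_n\asymp\|\bar{\mathbf a}\|(\log p)^{1/2}L^{1-1/r}n^{1/r-1/2}.$$
This is zero if $\bar{\mathbf a}=0$. If $\liminf\|\bar{\mathbf a}\|>0$, it lies between constant multiples of $(\log p/n^{\gamma_1})^{3/2-1/r}$ and $(L/n^{\gamma_1})^{3/2-1/r}$, where $\gamma_1=(r-2)/(3r-2)=\delta/(4+3\delta)$. This proves (a).

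In (b), $\beta_n\le CB^{r-1}n(L/n)^{r/2}\to0$. ∎

*Proof of Corollary 3.* Here $B=O(\log n)$, so $x_p\ge B^2$ for large $n$. Also $\beta_n\to0$ and $x_p\tau/\sqrt n\to\sqrt2\tau_0$. Therefore $g_i(x_p)=\sqrt2\tau_0\|\mathbf a_i^\circ\|+o(\log n)$ uniformly in $i$. By (S.18) with $b=\infty$,
$$\Delta_n=n^{\max(1,\sqrt2\tau_0\kappa_1)-r(1-\gamma)/2+o(1)}.$$
Condition 1 gives $r(1-\gamma)/2>1$, so the exponent changes sign at $\tau_0^*$. Apply Theorems 2(a) and 3. ∎
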